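# Short Proofs of Parameter Convergence and Stability in Data-Driven Robust Model Reference Adaptive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives short, self-contained proofs of the convergence and stability theorems of Wang, Baldi and van Waarde for data-driven model reference adaptive control with process noise. Under their image condition on the data, the limit matching error is obtained from one diagonalization, without a Lyapunov function. Their stability theorem concerns an ellipsoid of matrices around a Hurwitz reference matrix, and assumes that an associated block matrix has no imaginary eigenvalues. We prove it by applying the intermediate value theorem twice, without the Kalman-Yakubovich-Popov lemma or results on quadratic matrix inequalities. The proof shows that this assumption alone makes the whole ellipsoid Hurwitz, so their additional zero-frequency inequality holds automatically. We also show that their asymptotic tracking bound lacks a noise term. A corrected bound is proved under the image condition, for bounded reference inputs and a Hurwitz limit closed-loop matrix.

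*Key words:* Model reference adaptive control, parameter convergence, data-driven control, stability radius.

## 1 Introduction

Making an unknown system behave like a prescribed model is a basic task of adaptive control. Model reference adaptive control (MRAC) does so by tuning feedback and feedforward gains during operation [9,10]. Convergence of these gains is classically tied to persistence of excitation [3]. For noise-free systems, weaker requirements on the data have been obtained through concurrent learning [6], combined adaptation [11] and data informativity [15].

This study concerns the design of Wang, Baldi and van Waarde [16], which allows process noise and builds its adaptive law from finitely many filtered samples. A first question about the design is where the gains converge. Under an image condition on the data, [16, Theorem 1] gives a formula for the limit matching error. Its proof uses a semidefinite Lyapunov function and a differential inequality whose rate is found through a pseudo-inverse. We avoid both by observing that each mode of the adaptive law either decays or has no effect on the gains.

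A second question is whether the limit gain is stabilizing. The answer in [16, Theorem 2], like its discrete-time predecessor [14], constructs a common Lyapunov matrix for an ellipsoid of closed-loop matrices. It relies on the Kalman-Yakubovich-Popov (KYP) lemma, a lemma on quadratic matrix inequalities (QMIs) from [13], and the Lyapunov equation. We follow the eigenvalues directly instead. The idea of detecting instability through a crossing of the imaginary axis is classical in the theory of stability radii [12,7,5], as is the test for such crossings by a Hamiltonian matrix [7,5,2]. We borrow these ideas, but use none of those results as a black box.

The contributions are as follows:

- Under the image condition, we prove the convergence theorem of [16] from the eigenvectors of a single matrix (see Theorem 1).
- Under the eigenvalue assumption of the stability theorem of [16], we prove that both sides of its equivalence are true. This implies that theorem and removes one of its two tests (see Theorem 2).
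- We give a counterexample to the tracking bound in [16, Theorem 3] (see Example 2). We prove a corrected bound, assuming the image condition, a bounded reference input and a Hurwitz limit matrix (see Theorem 3).

Section 2 sets up the problem, and Section 3 contains the proofs. Section 4 gives two examples, and Section 5 concludes.

*Notation:* We write $|v|$ for the Euclidean norm and $\|A\|$ for the induced matrix norm. The symbols $A^\top$, $A^*$ and $A^\dagger$ stand for the transpose, conjugate transpose and Moore-Penrose pseudo-inverse. Inequalities between Hermitian matrices refer to the semidefinite order. A matrix is *Hurwitz* if its spectrum lies in the open left half-plane, and zero counts as an imaginary number. We use the standard fact that the eigenvalues of a matrix, counted with multiplicity, depend continuously on its entries [8].

## 2 Problem Formulation

Consider the system and the reference model

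$$\dot x=A_{\rm s}x+B_{\rm s}u+E_{\rm s}w, \tag{1}$$

$$\dot x_{\rm m}=A_{\rm m}x_{\rm m}+B_{\rm m}r, \tag{2}$$

with $x,x_{\rm m}\in\mathbb R^n$, $u\in\mathbb R^m$, $r\in\mathbb R^p$ and $w\in\mathbb R^q$. The matrices in (1) are unknown. Those in (2) are given, and $A_{\rm m}$ is Hurwitz. All signals are measurable, the noise $w$ is bounded, and $r$ is locally bounded. The further assumptions of [16], that $m\ge p$ and that $(A_{\rm m},B_{\rm m})$ is controllable, are not needed here.

The controller is

$$u(t)=\hat K(t)x(t)+\hat L(t)r(t), \tag{3}$$

and its *matching error* is

$$\Delta(t):=\begin{bmatrix}A_{\rm m}-A_{\rm s}-B_{\rm s}\hat K(t)&\;B_{\rm m}-B_{\rm s}\hat L(t)\end{bmatrix}. \tag{4}$$

Fix $\rho>0$. Along a trajectory of (1), let $x^{\rm f},x^{\rm df},u^{\rm f},w^{\rm f}$ be the solutions of $\dot z=-\rho z+y$, $z(0)=0$, for $y=x,\dot x,u,w$, respectively. By linearity of this filter,

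$$x^{\rm df}=A_{\rm s}x^{\rm f}+B_{\rm s}u^{\rm f}+E_{\rm s}w^{\rm f}. \tag{5}$$

An offline experiment provides $N\ge1$ samples of $x^{\rm f},x^{\rm df},u^{\rm f}$, which form the columns of $X,X^{\rm D},U$. The corresponding unknown samples of $w^{\rm f}$ form $W$.

**Problem 1.** For the adaptive law of [16], recalled in Section 3.1, determine the limit of $\Delta(t)$. Give conditions under which $A_{\rm s}+B_{\rm s}\hat K(t)$ has a Hurwitz limit.

## 3 Main Results

We determine the limit matching error in Section 3.1 and treat stability in Section 3.2. Sections 3.3 and 3.4 give the consequences for tracking, with and without noise.

### 3.1 Robust parameter convergence

Let $0=t_0<t_1<\dots<t_M<t_{M+1}=\infty$. For $j=0,\dots,M$, form $X_j,X_j^{\rm D},U_j,W_j$ by appending to $X,X^{\rm D},U,W$ the filtered closed-loop samples at $t_1,\dots,t_j$. By (5),

$$X_j^{\rm D}=A_{\rm s}X_j+B_{\rm s}U_j+E_{\rm s}W_j. \tag{6}$$

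Define

$$H_j:=\begin{bmatrix}X_j\\X_j^{\rm D}\end{bmatrix},\qquad R_{\rm m}:=\begin{bmatrix}I&0\\A_{\rm m}&B_{\rm m}\end{bmatrix},$$

and, for $t\in[t_j,t_{j+1})$,

$$\mathcal D(t):=\frac{H_jH_j^\top}{N+j},\qquad \mathcal U(t):=\frac{U_jH_j^\top}{N+j}.$$

These are the matrices computed recursively in [16]. For a symmetric $\Gamma>0$, the adaptive law and the gains are

$$\dot\Psi(t)=-\Gamma\big(\mathcal D(t)\Psi(t)-R_{\rm m}\big),\qquad
\begin{bmatrix}\hat K(t)&\hat L(t)\end{bmatrix}=\mathcal U(t)\Psi(t), \tag{7}$$

where $\Psi(t)\in\mathbb R^{2n\times(n+p)}$. On each sampling interval, $\Psi$ and then $x$ solve linear differential equations, so the closed loop is defined for all $t\ge0$. We abbreviate

$$D:=\mathcal D(t_M),\qquad \bar U:=\mathcal U(t_M),\qquad \bar W:=\frac{E_{\rm s}W_MH_M^\top}{N+M}.$$

The following result contains [16, Theorem 1].

**Theorem 1.** *Consider the closed loop (1), (3), (7) with any initial conditions $x(0)$, $x_{\rm m}(0)$ and $\Psi(0)$. If*

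$$\operatorname{im}R_{\rm m}\subseteq\operatorname{im}D, \tag{8}$$

*then $[\hat K(t)\;\;\hat L(t)]$ converges exponentially to $\bar UD^\dagger R_{\rm m}$, and*

$$\lim_{t\to\infty}\Delta(t)=\bar WD^\dagger R_{\rm m}. \tag{9}$$

**Proof.** Put $\Psi_\star:=D^\dagger R_{\rm m}$. By (8), $D\Psi_\star=R_{\rm m}$. Hence (7) gives, for $\tau\ge0$,

$$\bar U\big(\Psi(t_M+\tau)-\Psi_\star\big)=\bar U\exp(-\Gamma D\tau)\big(\Psi(t_M)-\Psi_\star\big).$$

The matrix $\Gamma D$ is similar to $\Gamma^{1/2}D\Gamma^{1/2}\ge0$, so it has a basis of eigenvectors $v$ with eigenvalues $\lambda\ge0$. For each of them, $\bar U\exp(-\Gamma D\tau)v=\exp(-\lambda\tau)\bar Uv$. This decays exponentially if $\lambda>0$. It is zero if $\lambda=0$, since then $v\in\ker D=\ker H_M^\top\subseteq\ker\bar U$. Thus the gains converge exponentially to $\bar U\Psi_\star$.

Finally, (6) reads $B_{\rm s}U_M=[-A_{\rm s}\;\;I]H_M-E_{\rm s}W_M$. Multiplying on the right by $H_M^\top\Psi_\star/(N+M)$ gives

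$$B_{\rm s}\bar U\Psi_\star=\begin{bmatrix}-A_{\rm s}&I\end{bmatrix}R_{\rm m}-\bar W\Psi_\star=\begin{bmatrix}A_{\rm m}-A_{\rm s}&B_{\rm m}\end{bmatrix}-\bar W\Psi_\star,$$

which is (9). ∎

**Remark 1.** The last step is the usual data-based expression for a closed loop. It also appears in [16]; see [4] for model reference control and [17] for the sample covariance form.

**Remark 2.** The same basis shows that the gains converge even if (8) fails. For $t\ge t_M$, each coordinate of each column of $\Psi$ satisfies $\dot z=-\lambda z+c$ with a constant $c$. The coordinates with $\lambda>0$ converge, and those with $\lambda=0$ do not enter $\bar U\Psi$. Condition (8) is used to identify the limit.

### 3.2 Stability analysis

For $\gamma>0$, let $Q_\gamma:=\gamma^2(I+A_{\rm m}^\top A_{\rm m})$ and consider the ellipsoid

$$\mathcal Z_\gamma:=\big\{Z\in\mathbb R^{n\times n}\;\big|\;(Z-A_{\rm m})^\top(Z-A_{\rm m})\le Q_\gamma\big\}.$$

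Expanding the product shows that this is the set denoted by $\mathcal Z_n(\Pi(Q_\gamma,A_{\rm m}))$ in [16]. As in that paper, define

$$\Lambda(c):=Q_\gamma-(A_{\rm m}-cI)^*(A_{\rm m}-cI),\qquad
\Theta:=\begin{bmatrix}0&I\\A_{\rm m}^\top A_{\rm m}-Q_\gamma&\;A_{\rm m}-A_{\rm m}^\top\end{bmatrix}.$$

The last sentence of the next result is [16, Theorem 2].

**Theorem 2.** *Let $A_{\rm m}$ be Hurwitz and $\gamma>0$. Assume that $\Theta$ has no imaginary eigenvalues. Then*

*a) $\Lambda(i\omega)<0$ for all $\omega\in\mathbb R$;*

*b) every $Z\in\mathcal Z_\gamma$ is Hurwitz.*

*In particular, all $Z\in\mathcal Z_\gamma$ are Hurwitz if and only if $\Lambda(0)<0$, since both statements hold.*

**Proof.** a) For real $\omega$, the matrix

$$\Lambda(i\omega)=Q_\gamma-A_{\rm m}^\top A_{\rm m}-i\omega(A_{\rm m}-A_{\rm m}^\top)-\omega^2I$$

is Hermitian. It is also nonsingular, because

$$\Lambda(i\omega)v=0\quad\Longrightarrow\quad\Theta\begin{bmatrix}v\\i\omega v\end{bmatrix}=\begin{bmatrix}i\omega v\\-\omega^2v\end{bmatrix}=i\omega\begin{bmatrix}v\\i\omega v\end{bmatrix}\quad\Longrightarrow\quad v=0.$$

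Its largest eigenvalue is therefore a continuous function of $\omega$ without zeros. This function tends to $-\infty$ as $\omega\to\infty$, so it is negative everywhere.

b) Suppose that $Z\in\mathcal Z_\gamma$ is not Hurwitz. The largest real part of an eigenvalue of $A_{\rm m}+\theta(Z-A_{\rm m})$ is continuous in $\theta$, negative at $\theta=0$ and nonnegative at $\theta=1$. Hence, for some $\theta\in(0,1]$, this matrix has an eigenvector $v$ with an imaginary eigenvalue $i\omega$. Then

$$|(A_{\rm m}-i\omega I)v|^2=\theta^2|(Z-A_{\rm m})v|^2\le v^*Q_\gamma v.$$

This says that $v^*\Lambda(i\omega)v\ge0$, which contradicts a). ∎

To apply Theorem 2 to the adaptive loop, we use the signal-to-noise condition of [16],

$$\bar W^\top\bar W\le\gamma^2D^2. \tag{10}$$

**Corollary 1.** *Assume that (8) and (10) hold and that $\Theta$ has no imaginary eigenvalues. Then $A_\infty:=\lim_{t\to\infty}(A_{\rm s}+B_{\rm s}\hat K(t))$ is Hurwitz.*

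**Proof.** Let $S:=[I\;\;A_{\rm m}^\top]^\top$ be the first block column of $R_{\rm m}$. By (8), (9) and (10), every $v\in\mathbb R^n$ satisfies

$$|(A_{\rm m}-A_\infty)v|=|\bar WD^\dagger Sv|\le\gamma|DD^\dagger Sv|=\gamma|Sv|.$$

Since $\gamma^2S^\top S=Q_\gamma$, we have $A_\infty\in\mathcal Z_\gamma$, and Theorem 2 applies. ∎

**Remark 3.** Continuity in $\omega$ is also used in [16, Lemma 5], where the sign of $\Lambda(i\omega)$ is fixed by an assumption at $\omega=0$. Reading the sign at infinity makes that assumption unnecessary. The unit circle has no point at infinity, so this shortcut does not apply to the discrete-time result [14, Theorem 3].

**Remark 4.** The link with stability radii is the identity

$$\Theta\begin{bmatrix}I&0\\A_{\rm m}&I\end{bmatrix}=\begin{bmatrix}I&0\\A_{\rm m}&I\end{bmatrix}\begin{bmatrix}A_{\rm m}&I\\-Q_\gamma&-A_{\rm m}^\top\end{bmatrix}.$$

It shows that $\Theta$ is similar to a Hamiltonian matrix of the kind used in [7,5,2]. Theorem 2 can thus also be deduced from the Hamiltonian test and the formula for the complex stability radius, and we do not claim it as a new robustness criterion. The direct proof needs no transfer function, Riccati equation or construction of a destabilizing perturbation.

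### 3.3 Boundedness analysis

By (1)-(4), the tracking error $e:=x-x_{\rm m}$ satisfies

$$\dot e=\hat A(t)e+d(t),\qquad \hat A:=A_{\rm s}+B_{\rm s}\hat K,\qquad d:=E_{\rm s}w-\Delta\begin{bmatrix}x_{\rm m}\\r\end{bmatrix}. \tag{11}$$

The term $E_{\rm s}w$ is absent from the error equation in [16, Section 3.3]. As a result, the bound $\lim_{t\to\infty}|e(t)|\le f(\|\bar W\|)$ with $f(0)=0$, stated in [16, Theorem 3], is false in general (Example 2). The next result retains the boundedness claims of that theorem and corrects the bound. Its proof is a standard quadratic Lyapunov estimate.

**Theorem 3.** *Assume that (8) holds, $r$ is bounded and $A_\infty$ is Hurwitz, as it is under the assumptions of Corollary 1. Then $x$, $u$ and $e$ are bounded, and*

$$\limsup_{t\to\infty}|e(t)|\le\kappa\left(\|\bar WD^\dagger R_{\rm m}\|\,\limsup_{t\to\infty}\left|\begin{bmatrix}x_{\rm m}(t)\\r(t)\end{bmatrix}\right|+\limsup_{t\to\infty}|E_{\rm s}w(t)|\right), \tag{12}$$

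*where $\kappa$ depends only on $A_\infty$.*

**Proof.** The gains are bounded by Theorem 1, and $x_{\rm m}$ is bounded because $A_{\rm m}$ is Hurwitz. Hence $d$ is bounded. Let $P>0$ solve $A_\infty^\top P+PA_\infty=-3I$. Since $\hat A(t)\to A_\infty$, we have $\hat A^\top P+P\hat A\le-2I$ for large $t$. For almost all such $t$, the function $V:=e^\top Pe$ satisfies

$$\dot V\le-2|e|^2+2|e|\,|Pd|\le-|e|^2+|Pd|^2\le-\frac{V}{\|P\|}+\|P\|^2|d|^2.$$

Integrating this inequality shows that $e$ is bounded and that

$$\limsup_{t\to\infty}|e(t)|\le\kappa\limsup_{t\to\infty}|d(t)|,\qquad \kappa:=\big(\|P\|^3\|P^{-1}\|\big)^{1/2}. \tag{13}$$

Now (12) follows from (9) and (11). Finally, $x=e+x_{\rm m}$ is bounded, and so is $u$ by (3). ∎

If $E_{\rm s}w(t)\to0$, then (12) gives a bound of the form stated in [16], with a linear $f$ and with the limit read as a limit superior.

### 3.4 Noise-free setting

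Without noise, we recover [16, Corollaries 1 and 2].

**Corollary 2.** *Let $q=0$ and assume (8). Then $\Delta(t)\to0$ and $A_\infty=A_{\rm m}$. If also $r$ is bounded, then $x$ and $u$ are bounded and $e(t)\to0$.*

**Proof.** Apply Theorems 1 and 3 with $\bar W=0$ and $E_{\rm s}w=0$. ∎

## 4 Examples

Theorem 2 shows that the test on $\Theta$ implies the test $\Lambda(0)<0$. The first example shows that the latter cannot replace the former.

**Example 1.** Let

$$A_{\rm m}=\begin{bmatrix}-1&10\\-10&-1\end{bmatrix},\qquad B_{\rm m}=I,\qquad\gamma=0.1.$$

Then $A_{\rm m}^\top A_{\rm m}=101I$ and $Q_\gamma=1.02I$, so $\Lambda(0)<0$. However, $Z=A_{\rm m}+I$ belongs to $\mathcal Z_\gamma$ and has eigenvalues $\pm10i$.

The second example shows that the noise term in (12) cannot be omitted.

**Example 2.** Let all signals be scalar, with $A_{\rm s}=A_{\rm m}=-1$ and $B_{\rm s}=B_{\rm m}=E_{\rm s}=\rho=1$. In the offline experiment, take $x(0)=0$, $u\equiv1$ and $w\equiv0$. This gives

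$$x^{\rm f}(t)=1-(1+t)\exp(-t),\qquad x^{\rm df}(t)=t\exp(-t).$$

The ratio $x^{\rm f}/x^{\rm df}=(\exp(t)-1-t)/t$ is strictly increasing for $t>0$. Samples at two distinct positive times therefore make $D$ invertible, and (8) holds.

In closed loop, take $r\equiv0$, with $w=0$ on $[0,t_M]$ and $w=1$ afterwards. Then $\bar W=0$, so (10) holds with $\gamma=1/2$. For this value, $\Theta$ has eigenvalues $\pm1/\sqrt2$ and $\Lambda(0)=-1/2$. All hypotheses of [16, Theorem 3] are met, and its bound would force $e(t)\to0$.

Theorem 1 gives $\hat K(t)\to0$. For $t>t_M$, the signal $y:=x-1$ satisfies $\dot y=(-1+\hat K)y+\hat K$. The estimate (13), applied to this equation, yields $y(t)\to0$. Since $x_{\rm m}(t)\to0$, we obtain $e(t)\to1$.

## 5 Conclusion

We have reproved the convergence and stability theorems of [16] using a diagonalization and the continuity of eigenvalues. Under the image condition, the limit matching error follows because the non-decaying modes of the adaptive law do not affect the gains. If the signal-to-noise condition also holds, the absence of imaginary eigenvalues of $\Theta$ already guarantees a stabilizing limit gain. For bounded reference inputs, the tracking error is then bounded in terms of both the recorded noise and the noise that continues to act on the system.
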